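# A Sharp Logarithmic-Norm Threshold for Non-Conservative Reference Governors of Polynomial Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines how conservative a reference governor must be if its computational cost is to be polynomial in the state dimension. The system is nonlinear, has polyhedral state constraints, and has an additive disturbance in a set that is strongly convex with radius $\rho$, such as a ball. Its Jacobian $f_x$ is $L$-Lipschitz, with Euclidean logarithmic norms $\mu(f_x)\le -c$ and $\mu(-f_x)\le C$, where $0<c<C$. The governor may issue only references that can be held forever without violating the constraints. In the worst case over this class, its margin beyond the true effect of the disturbance can be made arbitrarily small at polynomial cost if and only if $C+2\sqrt{L\rho}\le 2c$. Above this threshold, the least margin is found up to a factor that depends only on $C/c$. Without strong convexity, it is of order $\rho^2$ for small $\rho$. The lower bounds are unconditional for models accessed through evaluations, and hold for explicitly given models unless P = NP.

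**Index Terms:** Reference governors; Nonlinear systems; Logarithmic norms; Bounded disturbances; Computational complexity

## I. Introduction

A reference governor (RG) modifies the command sent to a stabilized system so that constraints are respected [2]. This note concerns the model studied by Li, Kolmanovsky and Girard [1],

$$\dot x(t)=f\big(x(t),v(t)\big)+w(t), \tag{1}$$

with state $x\in\mathbb R^n$, reference $v\in\mathbb R^{n_v}$ and unmeasured disturbance $w$. The constraints are $x(t)\in X$ and $v(t)\in V$ for all $t\ge0$. The norm is Euclidean, and $\mu$ is its logarithmic norm. Other quadratic norms are covered by a linear change of coordinates.

The assumptions are as follows.

*(A1)* The map $f$ is $C^1$ and solutions exist on $[0,\infty)$. The set $X=\{x \mid a_i^\top x\le m_i,\ i=1,\dots,n_m\}$, with $\|a_i\|=1$, is bounded. The set $V$ is compact and convex.

*(A2)* There are constants $0<c<C$ and $L>0$ such that, for $x,x'\in X$ and $v\in V$,

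$$\mu\big(f_x(x,v)\big)\le -c,\qquad \mu\big(-f_x(x,v)\big)\le C,\qquad \|f_x(x,v)-f_x(x',v)\|\le L\|x-x'\|.$$

*(A3)* The disturbance is measurable, with values in a compact convex set $W\ni0$ of diameter at most $2\rho$. A maximizer $\mathsf w(p)$ of $p^\top w$ over $W$ can be evaluated for every $p$.

*(A4)* The set $W$ is strongly convex with radius $\rho$:

$$p^\top\big(\mathsf w(p)-w\big)\ge\frac{\|p\|}{2\rho}\,\|\mathsf w(p)-w\|^2,\qquad p\in\mathbb R^n,\ w\in W.$$

Assumptions (A1)–(A3) hold throughout, and the cases with and without (A4) are both treated. A ball of radius $\rho$ satisfies (A4). So does a nondegenerate ellipsoid with extreme semi-axes $a_{\max}$ and $a_{\min}$, for $\rho=a_{\max}^2/a_{\min}$ [12, Prop. 1.2 and Ex. 3.7].

Call a pair $(x_0,v)$ *admissible* if every solution from $x_0$ with the constant reference $v$ remains in $X$. Given a command $r(t)\in V$, an ideal RG solves the following problem.

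$(\mathcal P1)$ At the sample time $t_k=kT_s$, choose $v\in V$ closest to $r(t_k)$ such that $(x(t_k),v)$ is admissible.

Admissibility involves all disturbance signals acting on a nonlinear system, so designs replace it by a sufficient condition. To measure the resulting loss, define the *clearance*

$$d(x_0,v)=\inf_{t\ge0,\ w(\cdot)}\operatorname{dist}\big(x(t\mid x_0,v,w),\ \mathbb R^n\setminus X\big).$$

Let $d_\infty(v)=d(x_v(v),v)$, where $x_v(v)$ is the equilibrium in $X$ of the undisturbed system. It is unique by (A2), and we set $d_\infty(v)=0$ if there is none. Thus $d_\infty(v)$ is the room left in steady state after the exact worst-case effect of the disturbance has been counted.

Fix $c,C,L,\rho,T_s$. An *RG* for the resulting class of systems is a deterministic algorithm that starts at an admissible pair and changes the reference only to values $v$ with $(x(t_k),v)$ admissible. It knows $X$, $V$, $W$ and the constants, measures $x(t_k)$, and may evaluate $f$ and its first derivatives anywhere.

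- The RG has *margin* $\Delta$ if, for every system and disturbance, it reaches in finite time each constant command $r$ such that $d_\infty\ge\Delta$ on the segment $[v(0),r]$.
- It is *efficient* with that margin if the number of evaluations and arithmetic operations used until then is polynomial in $n,n_v,n_m$ and the bound $K$ on the data defined in Section II. Offline work is included, and each sample costs at least one operation.

Let $\Delta^*$ be the infimum of the margins of efficient RGs. Put

$$\beta=\frac Cc,\qquad \kappa=\frac{L\rho}{c^2},\qquad q(y)=y^2+(\beta-2)y+\kappa,$$

$$\tau=\begin{cases}\infty,&\beta+2\sqrt\kappa\le2,\\[2pt] \displaystyle\int_{\min(\kappa,1)}^1\frac{dy}{q(y)},&\text{otherwise.}\end{cases} \tag{2}$$

**Theorem 1:** For each $\beta>1$ there is $b(\beta)>0$ such that the following hold for all $\kappa>0$.

(i) For the class (A1)–(A4),

$$b(\beta)\,\frac\rho c\,e^{-\beta\tau}\ \le\ \Delta^*\ \le\ 4\,\frac\rho c\,e^{-\beta\tau}.$$

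In particular, $\Delta^*=0$ if and only if

$$C+2\sqrt{L\rho}\le 2c. \tag{3}$$

(ii) For the class (A1)–(A3),

$$b(\beta)\,\frac\rho c\min(\kappa,1)\ \le\ \Delta^*\ \le\ 2\,\frac\rho c\min(\kappa,1).$$

(iii) Each upper bound is attained to within $\epsilon\rho/c$ at a cost that is also polynomial in $1/\epsilon$. When a lower bound is positive, an RG with that margin needs $e^{\Omega(n)}$ evaluations in the worst case. For rational parameters, it cannot run in polynomial time on explicitly given models unless P = NP.

For fixed $c,C,L$, the theorem gives the following orders, each up to constant factors.

| Case | Order of $\Delta^*$ |
|---|---|
| (A4), $C<2c$, $\rho\le\rho_c:=(2c-C)^2/(4L)$ | $0$ |
| (A4), $C<2c$, $\rho\downarrow\rho_c$ | $\exp\big(-\pi C/\sqrt{L(\rho-\rho_c)}\big)$ |
| (A4), $C=2c$, $\rho\to0$ | $\rho\exp\big(-\pi c/\sqrt{L\rho}\big)$ |
| (A4), $C>2c$, $\rho\to0$ | $\rho^{\,2+2c/(C-2c)}$ |
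| Without (A4), $\rho\to0$ | $\rho^2$ |

Nonlinear RGs have been based on simulation [3] and on level sets [4]. The design in [1] uses a logarithmic norm to bound the error of a linear prediction, and solves a quadratic program. Its convergence result assumes an affine steady-state map and reserves twice its own bound on the disturbance effect, which leaves a margin of first order in $\rho$. Contraction bounds are also used in the recent work [5]. Linearization with a bound on the Taylor remainder [6], [7] incurs a second-order error. The method of [8] recovers convex hulls of reachable sets, but its error bounds require a cover of the unit sphere, whose size is exponential in $n$.

Theorem 1 shows that second order is the limit for general convex disturbance sets. For strongly convex sets the limit is always better than second order, and under (3) there is no loss at all. To our knowledge, the threshold (3) and the matching bounds are new.

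Several ingredients come from earlier work. That curvature of an uncertainty set can outweigh nonlinearity goes back to Pliś [9] and Polyak [10]. The quantity $C-2c$ appears in Reißig's sharp condition for convexity of the image of a ball of initial states under a flow without inputs [11]; see also [12]. His planar example, in which a slow state drives a fast one quadratically, is the skeleton of the systems in Section V. Smith and Bullo [13] prove sufficiency of Pontryagin's principle for contracting systems under a small-gain condition. They assume that the optimizer of the Hamiltonian is Lipschitz in the costate, which fails for $\mathsf w(p)$ near $p=0$. Conditional gradient methods on strongly convex sets are studied in [14], [15]. Hiding a direction from an algorithm is a standard device of oracle complexity [16].

## II. Preliminaries

### A. Scaling

Measure time in units of $1/c$, the state in units of $\rho/c$, and the disturbance in units of $\rho$. Then

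$$c=\rho=1,\qquad C=\beta,\qquad L=\kappa .$$

These units are used through Section V. Let $K\ge\max(2,\beta,\kappa)$ be a known bound on the diameters of $X$ and $V$, and on $\|f+w\|$, $\|f_x\|$ and $\|f_v\|$ over $X\times V\times W$. We will use the identity

$$q(y)=(y-\sqrt\kappa)^2+(\beta+2\sqrt\kappa-2)\,y. \tag{4}$$

### B. Logarithmic norm

For the Euclidean norm, $\mu(A)$ is the largest eigenvalue of $(A+A^\top)/2$ [17]. Thus (A2) places the spectrum of the symmetric part of $f_x$ in $[-\beta,-1]$.

**Proposition 1:** (i) Let $x,\tilde x$ be solutions in $X$ with references $v,\tilde v\in V$ and bounded inputs $w,\tilde w$. Then, almost everywhere,

$$\tfrac d{dt}\|\tilde x-x\|\le-\|\tilde x-x\|+K\|\tilde v-v\|+\|\tilde w-w\|.$$

(ii) $d(\tilde x_0,\tilde v)\ge d(x_0,v)-\max\big(\|\tilde x_0-x_0\|,\,K\|\tilde v-v\|\big)$.

*Proof:* For (i), integrate $f_x$ and $f_v$ along segments in the convex sets $X$ and $V$. For (ii), suppose that the right-hand side is positive, and apply the same disturbance to both solutions. By (i), their distance is at most the stated maximum while the second solution is in $X$. That solution therefore never reaches $\partial X$, and the bound holds for all time. ∎

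## III. Error Bound Based on Two Logarithmic Norms

This section bounds the amount by which a disturbance that nearly satisfies Pontryagin's condition can fall short of the worst one.

Fix $x_0$, $v$, a horizon $T$ and a unit vector $a$. Set $J(w)=a^\top x(T\mid x_0,v,w)$. Let $w,\tilde w$ be disturbances whose solutions $x,\tilde x$ stay in $X$ on $[0,T]$, and put $e=\tilde x-x$. Proposition 1 gives $\|e\|\le2$. Define the costate of $w$ by

$$\dot p=-f_x(x,v)^\top p,\qquad p(T)=a. \tag{5}$$

By (A2), $\frac d{dt}\|p\|=\gamma(t)\|p\|$ for a continuous function $\gamma$ with values in $[1,\beta]$. Hence $\int_0^t\|p\|\le\|p(t)\|\le1$. For a signal $z$, write

$$\|z\|_*^2=\int_0^T\|p(t)\|\,\|z(t)\|^2dt.$$

Differentiating $p^\top e$ and bounding the Taylor remainder of $f$ gives

$$\Big|J(\tilde w)-J(w)-\int_0^Tp^\top(\tilde w-w)\,dt\Big|\le\frac\kappa2\|e\|_*^2. \tag{6}$$

**Proposition 2:** If $0<\kappa<1$, then

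$$\kappa\|e\|_*^2\le\|\tilde w-w\|_*^2+8e^{-\beta\tau}.$$

*Proof:* Put $z=\|e\|$ and $u=\|\tilde w-w\|$, so that $\dot z\le-z+u$ and $z(0)=0$. Solve

$$-\dot y=y^2+(\gamma-2)y+\kappa,\qquad y(T)=0,$$

backward in time until $y=1$ or $t=0$. Call the stopping time $t_1$. On $[t_1,T]$ we have $y\ge0$ and

$$\tfrac d{dt}\big(\|p\|\,yz^2\big)\le\|p\|\big(-\kappa z^2-y^2z^2+2yzu\big)\le\|p\|\,(u^2-\kappa z^2).$$

Therefore

$$\int_{t_1}^T\|p\|(\kappa z^2-u^2)\,dt\le\|p(t_1)\|\,y(t_1)\,z(t_1)^2. \tag{7}$$

If $t_1=0$, the right-hand side vanishes and the claim follows. This is always the case when $\beta+2\sqrt\kappa\le2$. Indeed, $q(\sqrt\kappa)\le0$ by (4), so comparison gives $y\le\sqrt\kappa<1$.

Suppose that $t_1>0$. Then $y(t_1)=1$ and $q>0$ on $[\kappa,1]$. The right-hand side of (7) is at most $4\|p(t_1)\|$, and so is $\int_0^{t_1}\kappa\|p\|z^2dt$. It remains to show that $\|p(t_1)\|\le e^{-\beta\tau}$.

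Let $t_2$ be the first time after $t_1$ at which $y=\kappa$. On $[t_1,t_2]$ we have $\kappa\le y\le1$, so $y^2-2y+\kappa\le0$. Since $\gamma\le\beta$,

$$-\dot y=\gamma y+(y^2-2y+\kappa)\le\gamma y+\frac\gamma\beta(y^2-2y+\kappa)=\frac\gamma\beta\,q(y).$$

Dividing by $q(y)$ and integrating gives $\int_{t_1}^{t_2}\gamma\,dt\ge\beta\tau$, as required. ∎

Define the *gap* of $w$ by

$$G(w)=\int_0^T\max_{w'\in W}\,p(t)^\top\big(w'-w(t)\big)\,dt.$$

It is obtained from one forward and one backward simulation. Also set

$$\delta=\begin{cases}4e^{-\beta\tau}&\text{under (A4)},\\ 2\min(\kappa,1)&\text{without (A4).}\end{cases}$$

**Proposition 3:** For $w,\tilde w$ as above,

$$J(\tilde w)\le J(w)+G(w)+2\sqrt{2G(w)}+\delta.$$

*Proof:* If $\kappa\ge1$, the claim follows from $\|e(T)\|\le2$. Let $\kappa<1$. Without (A4), use (6) and $\|e\|_*^2\le4$.

Under (A4), put $w^+=\mathsf w(p)$. Then

$$\|w^+-w\|_*^2\le2G,\qquad \int_0^Tp^\top(\tilde w-w)\,dt\le G-\tfrac12\|\tilde w-w^+\|_*^2. \tag{8}$$

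Combining (6), (8) and Proposition 2,

$$J(\tilde w)-J(w)\le G+\tfrac12\big(\|\tilde w-w\|_*^2-\|\tilde w-w^+\|_*^2\big)+\delta.$$

The two norms on the right are at most $2$ and differ by at most $\sqrt{2G}$. ∎

In particular, under (3) and (A4), a disturbance with zero gap is a global worst case among those whose solutions stay in $X$. This holds for every horizon and dimension. Strictly below the threshold, the worst-case value is also easy to compute.

**Corollary 1:** Assume (A4) and $\beta+2\sqrt\kappa<2$, and put $\lambda=4\kappa/(2-\beta)^2<1$. Suppose that all solutions from $x_0$ stay in $X$ on $[0,T]$, and let $J^*=\sup J$. Then

$$J^*-J(w)\le\frac{G(w)}{1-\lambda},\qquad J^*-J(w^+)\le\big(1-(1-\lambda)^2\big)\big(J^*-J(w)\big).$$

*Proof:* The proof of Proposition 2 does not use the Lipschitz bound on $f_x$, so it applies with $(1-\beta/2)^2$ in place of $\kappa$. This gives $\kappa\|e\|_*^2\le\lambda\|\tilde w-w\|_*^2$. The first claim follows from (6), (8) and the inequality $\lambda(s+s')^2\le s^2+\frac\lambda{1-\lambda}s'^2$. Taking $\tilde w=w^+$ in (6) gives $J(w^+)-J(w)\ge(1-\lambda)G(w)$, which yields the second. ∎

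## IV. Reference Governor for Nonlinear Systems

### A. Admissibility test

For $\epsilon\in(0,1]$, set

$$H=\Big\lceil\ln\frac{4K}\epsilon\Big\rceil,\quad G_0=\frac{\epsilon^2}{400},\quad \nu=\frac{G_0}{4H},\quad h=\frac1{\lceil3K^3/\nu\rceil},\quad \vartheta=\frac{G_0}{8K}.$$

Given $(x_0,v)$, run the following loop for each constraint $i$ and each $T\in\{0,h,2h,\dots,H\}$. Use $a=a_i$ and start from $w=0$.

1. Integrate (1) on $[0,T]$ by Euler's method with step $h$, obtaining $\hat x$. If a node is within $2\nu$ of $\mathbb R^n\setminus X$, end the whole test and return $\underline d=0$.
2. Integrate (5) along $\hat x$ by Euler's method in reversed time, obtaining a step function $\hat p$.
3. Compute $\hat G=\int_0^T\hat p^\top(\mathsf w(\hat p)-w)\,dt$. If $\hat G\le G_0$, record $D_{i,T}=m_i-a_i^\top\hat x(T)$ and leave the loop. Otherwise replace $w$ by $w+\vartheta(\mathsf w(\hat p)-w)$ and go to step 1.

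If all loops finish, return $\underline d=\max(0,\,D-\delta-3\epsilon/4)$, where $D=\min_{i,T}D_{i,T}$.

**Proposition 4:** The cost of the test is polynomial in $n$, $n_m$, $K$ and $1/\epsilon$, and

$$d(x_0,v)-\delta-\epsilon\le\underline d\le d(x_0,v).$$

*Proof:* *Discretization.* Until step 1 ends the test, the Euler polygon is more than $\nu$ from $\partial X$, because each step has length at most $hK\le\nu$. The polygon solves (1) with an additional input of norm at most $hK^2$. By Proposition 1, the true solution stays within $hK^2\le\nu$ of it, and hence in $X$. If step 1 ends the test, then $d\le3\nu\le\epsilon$ and the claimed bounds hold.

Since $\|I+hf_x^\top\|^2\le1-2h+h^2K^2\le1$, we have $\|\hat p\|\le1$. The costate polygon solves (5) with a defect of at most $hK^2+\kappa(hK+hK^2)\le2hK^3$. Equation (5) contracts at rate $1$ in reversed time, so $\|\hat p-p\|\le2hK^3+hK\le\nu$. Consequently, both $G(w)$ and $\int p^\top(\mathsf w(\hat p)-w)$ differ from $\hat G$ by at most $2\nu H=G_0/2$.

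*Termination.* An update changes $w$ by at most $2\vartheta$ at each time. Unless it ends the test, (6) shows that it increases $J$ by at least

$$\vartheta G_0/2-2K\vartheta^2=G_0^2/(32K).$$

The total increase is at most $2$. Each loop therefore makes at most $64K/G_0^2+1$ updates, which proves the cost bound.

*Accuracy.* Suppose that all loops finish. Each recorded value is attained to within $\nu$ by a true solution. Hence $d\le D+\nu$, which gives $\underline d\ge d-\delta-\epsilon$.

For the other inequality, assume $\underline d>0$. When a loop finishes, $G\le2G_0$, and so $G+2\sqrt{2G}\le\epsilon/4$. Consider any solution that has stayed in $X$ up to a time $t\le H$. Apply Proposition 3 at the preceding grid time, for every $i$. The distance of the solution from $\partial X$ at time $t$ is then at least

$$D-\nu-\epsilon/4-\delta-hK\ \ge\ \underline d+\epsilon/4.$$

Thus no solution leaves $X$ on $[0,H]$.

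Now consider a solution that has stayed in $X$ up to a time $t>H$. Compare it with the solution started from $x_0$ at time $t-H$ under the same disturbance. At time $t$ the two differ by at most $Ke^{-H}\le\epsilon/4$. The first is therefore at least $\underline d$ from $\partial X$. It follows that no solution ever leaves $X$, and that $d\ge\underline d$. ∎

### B. Governor and theoretical properties

The governor searches along a segment, as the classical scalar RG does [2], [3].

$(\mathcal P2)$ At the sample time $t_k$, take as candidates $r(t_k)$ and the points of $[v_{k-1},r(t_k)]$ at distances $\epsilon/K,\,2\epsilon/K,\dots$ from $v_{k-1}$. Output the candidate $v_k$ closest to $r(t_k)$ for which the test at $(x(t_k),v_k)$ returns $\underline d>0$. If there is none, output $v_k=v_{k-1}$.

**Proposition 5:** Suppose that $(x(0),v(0))$ is admissible.

(i) Every pair $(x(t_k),v_k)$ is admissible, and $x(t)\in X$ for all $t\ge0$.

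(ii) The output $v_k$ is at least as close to $r(t_k)$ as any $v\in[v_{k-1},r(t_k)]$ with $d(x(t_k),v)\ge\delta+3\epsilon$.

(iii) If $r$ is constant and $d_\infty\ge\delta+3\epsilon$ on $[v(0),r]$, then $v(t)=r$ for all $t\ge(K^2/\epsilon+1)\big(\ln(K/\epsilon)+T_s\big)$.

Hence $(\mathcal P2)$ is an efficient RG with margin $\delta+3\epsilon$.

*Proof:* A new reference satisfies $d\ge\underline d>0$, and holding a reference preserves admissibility. This proves (i).

For (ii), some candidate lies at or beyond $v$ and within $\epsilon/K$ of it. By Propositions 1 and 4, it has $\underline d\ge\epsilon$.

For (iii), suppose that $v\ne r$ has been held for a time of at least $\ln(K/\epsilon)$. By Proposition 1(i), the state is within $\epsilon$ of a point $x'$ reached from $x_v(v)$ under the same disturbance. This point satisfies $d(x',v)\ge d_\infty(v)\ge\delta+3\epsilon$. By Proposition 1(ii), the nearest candidate has clearance at least $\delta+2\epsilon$, so it passes the test. Every change of reference either reaches $r$ or advances by at least $\epsilon/K$. There are thus at most $K^2/\epsilon+1$ changes.

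Finally, each sample requires at most $K^2/\epsilon+1$ tests. ∎

Part (ii) shows that the same margin applies during transients. The steady-state map need not be affine.

## V. Lower Bounds

In Sections V-A to V-C, let $\kappa\le1/4$.

### A. A family of systems

Write $x=(\xi,\eta)\in\mathbb R^{n-1}\times\mathbb R$ and $\ell=\|x\|$. Put

$$R=\frac{\beta-1}{4\beta^2},\qquad\alpha=\frac1{20},\qquad s=(\ell/R)^\alpha,\qquad\chi(\ell)=(1-s)_+^2.$$

Define $\phi(\ell)$ by $\phi(0)=0$, with $\phi'=s/4$ on $[0,R]$ and $\phi'=(2-\ell/R)_+/4$ on $[R,\infty)$. Then $0\le\phi\le\min(\ell/4,R/2)$, and so $\beta-\kappa\phi\ge1$.

Let $g\ge0$ be a $C^1$ function on $\mathbb R^{n-1}$ with $g(0)=0$, whose gradient is $1$-Lipschitz on the unit ball. On that ball, $\|\nabla g\|\le\|\xi\|$ and $g\le\|\xi\|^2/2$. For $v\in V=[-1,0]$, consider

$$\begin{aligned}\dot\xi&=-(1+\kappa\phi)\,\xi+w_\xi,\\ \dot\eta&=-(\beta-\kappa\phi)\,\eta+\kappa\chi\, g(\xi)+v-1+w_\eta.\end{aligned} \tag{9}$$

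The terms in $\phi$ offset the effect of the coupling $g$ on the two logarithmic norms. This keeps the system in the class without any loss in the constants, which matters near the threshold.

**Proposition 6:** System (9) satisfies (A2) on all of $\mathbb R^n$, with $c=1$, $C=\beta$ and $L=\kappa$.

*Proof:* The nonlinear part is $\kappa F$, where $F=\phi\cdot(-\xi,\eta)+(0,\chi g)$. The map $F$ is $C^1$, and $DF$ is locally Lipschitz away from the origin. For the Lipschitz bound it suffices to show that $\|D^2F\|\le1$ almost everywhere.

For $\ell<R$,

$$\ell\chi'=-2\alpha s(1-s),\qquad \ell^2\chi''=2\alpha s\,[\,1-s-\alpha(1-2s)\,].$$

Both are at most $2\alpha s$ in absolute value. The product rule gives

$$\|D^2(\chi g)\|\le(1-s)^2+4\alpha s+\alpha s\le1-3s/4.$$

The second derivative of $\phi\cdot(-\xi,\eta)$ has norm at most $\max(\ell|\phi''|,\phi')+2\phi'$. This equals $3s/4$ for $\ell<R$. It is at most $1$ for $\ell>R$, where $\chi=0$. Hence $\|D^2F\|\le1$.

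The symmetric part of the Jacobian of (9) is

$$\Sigma=\begin{bmatrix}-I-\kappa B_1&\kappa B_0\\ \kappa B_0^\top&-\beta+\kappa B_2\end{bmatrix},$$

where

$$B_0=\tfrac12\nabla_\xi(\chi g),\qquad B_1=\phi I+\phi'\,\frac{\xi\xi^\top}\ell,\qquad B_2=\phi+\phi'\,\frac{\eta^2}\ell+\partial_\eta(\chi g).$$

The off-diagonal terms arising from $\phi$ cancel.

For $\ell\le R$ we have $\|B_0\|\le\ell/2$ and $|\partial_\eta(\chi g)|\le\alpha s\ell$. Since $\phi=s\ell/4.2$ there,

$$\phi-\alpha s\ell\ge s\ell/8\ge\ell^2/(8R).$$

For $\ell\ge R$, the derivatives of $\chi g$ vanish. Also $\phi+\ell\phi'\le R$ everywhere. Thus $B_2$ and the eigenvalues of $B_1$ always lie in $[\,\|B_0\|^2/(2R),\ 2R\,]$.

Because $\beta-1\ge4R$, each of the matrices $-I-\Sigma$ and $\Sigma+\beta I$ has one diagonal block bounded below by $2R$ and the other by $\kappa\|B_0\|^2/(2R)$. Its off-diagonal block has norm $\kappa\|B_0\|$. Since $\kappa\le1$, both matrices are positive semidefinite. ∎

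### B. A disturbance that exploits the coupling

Two cases are considered, with a constant $b\in(0,1/2]$ to be chosen.

- *Ball:* $W$ is the unit ball, $\beta+2\sqrt\kappa>2$, and $\Delta_0=be^{-\beta\tau}$.
- *Cylinder:* $W=\{\|w_\xi\|\le1/2\}\times[0,1]$, and $\Delta_0=b\kappa$.

The ball satisfies (A3) and (A4), and the cylinder satisfies (A3).

**Proposition 7:** The constant $b$ can be chosen, depending only on $\beta$, so that the following holds in both cases. Suppose that, for a unit vector $u$ and some $0<\theta\le\Delta_0$,

$$g(\lambda u)\ge\lambda^2/2-2\theta,\qquad0\le\lambda\le1. \tag{10}$$

Let $v=0$ and $\Delta_1<2\Delta_0$. Then, from every initial state, some disturbance drives $\eta$ above $\Delta_1$.

*Proof:* Under the constant disturbance $(0,1)$, the origin is an equilibrium. It attracts all solutions by Proposition 6. By contraction, it therefore suffices to reach $\eta\ge2\Delta_0$ from the origin.

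*Cylinder.* Let $\varepsilon=R/4$ and $w_\eta=1$. Choose $w_\xi$ so that $\xi=\varepsilon(1-e^{-t})u$; this needs only $\|w_\xi\|\le2\varepsilon\le1/2$. Then $0\le\eta\le\varepsilon^2/2$, so $\ell\le R/2$. Take $b\le\chi(R/2)\,\varepsilon^2/(12\beta)$. Then $\theta\le\varepsilon^2/8$, and

$$\liminf_{t\to\infty}\eta\ge\frac\kappa\beta\,\chi(R/2)\Big(\frac{\varepsilon^2}2-2\theta\Big)\ge3b\kappa.$$

*Ball.* All constants in $O(\cdot)$ below depend only on $\beta$.

*Step 1: a profile for $\xi$.* Since $\beta>1$, we can choose $t_0\ge1$ with

$$Q_0:=1-e^{-t_0}-(1+1/t_0)^2/\beta>0.$$

Let $\dot y=-q(y)$ and $y(0)=1$, so that $y(\tau)=\kappa$. Put $T=\tau+t_0$. Define a continuous function $\zeta$ by

$$\zeta=1+t/t_0\ \text{ on }[-t_0,0],\qquad\dot\zeta=(y-1)\zeta\ \text{ on }[0,\tau],\qquad\dot\zeta=-\zeta\ \text{ on }[\tau,T].$$

Let $\psi=\dot\zeta+\zeta\ge0$ and $\Lambda=\kappa\zeta^2+\psi^2$. We claim that

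$$\int_{-t_0}^Te^{\beta t}(\kappa\zeta^2-\psi^2)\,dt\ge Q_0,\qquad\zeta+\psi=O(e^{-t/4}),\qquad e^{\beta t}\Lambda=O(1+t^2). \tag{11}$$

On $[0,\tau]$ we have $\psi=y\zeta$. The function $E=e^{\beta t}y\zeta^2$ satisfies

$$\dot E=e^{\beta t}(\psi^2-\kappa\zeta^2)=(y-\kappa/y)\,E.$$

Differentiation shows that $E\,q(y)/y$ is constant. Since $q(1)=q(\kappa)/\kappa$, we get $E(\tau)=E(0)=1$. So $[0,\tau]$ contributes zero to the integral in (11).

The interval $[-t_0,0]$ contributes at least $-(1+1/t_0)^2/\beta$. On $[\tau,T]$ we have $\psi=0$, and the integrand equals $e^{(\beta-2)(t-\tau)}$. That interval contributes at least $1-e^{-t_0}$. This proves the first claim.

On $[0,\tau]$, (4) gives $\dot y\le-(y-\sqrt\kappa)^2$, so $y-\sqrt\kappa\le1/(1+t)$. Since $\sqrt\kappa\le1/2$, it follows that

$$\psi\le\zeta\le(1+t)e^{-t/2}.$$

Also $y-\kappa/y\le2(y-\sqrt\kappa)$, so $E\le(1+t)^2$. Hence

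$$e^{\beta t}\Lambda=(\kappa/y+y)E\le2(1+t)^2.$$

On the two outer intervals, which have length $t_0$, the remaining bounds in (11) follow from the formulas for $\zeta$ and from $E(\tau)=1$.

*Step 2: the disturbance.* Start at the origin at time $-t_0$. For small $\varepsilon>0$, apply

$$w=\big(\omega u,\ \sqrt{1-\omega^2}\big),\qquad\omega=\varepsilon(\psi+\kappa\phi\zeta),$$

with $\phi$ evaluated along the resulting solution. Then $\xi=\varepsilon\zeta u$, and

$$\dot\eta=-(\beta-\kappa\phi)\eta+\sigma,\qquad\sigma=\kappa\chi\, g(\xi)+\sqrt{1-\omega^2}-1.$$

Here $|\sigma|=O(\varepsilon^2\Lambda)=O(\varepsilon^2e^{-t/2})$. Since $\beta-\kappa\phi\ge1$, we obtain $|\eta|=O(\varepsilon^2e^{-t/2})$, and so $\ell=O(\varepsilon e^{-t/4})$.

Put $\Phi(t)=\exp\big(\kappa\int_t^T\phi\big)$. Using $\phi\le\ell/4$ and $1-\chi\le2s$, each of $\phi$, $1-\chi$, $\omega^2$ and $\Phi-1$ is $O(\varepsilon^\alpha e^{-\alpha t/4})$. By (10) and $\sqrt{1-\omega^2}\ge1-\omega^2/2-\omega^4/2$,

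$$\Phi\sigma\ge\frac{\varepsilon^2}2(\kappa\zeta^2-\psi^2)-O\big(\varepsilon^{2+\alpha}e^{-\alpha t/4}\Lambda\big)-\theta.$$

Variation of constants and (11) now give

$$\eta(T)=\int_{-t_0}^Te^{-\beta(T-t)}\,\Phi\sigma\,dt\ \ge\ \varepsilon^2e^{-\beta T}\Big(\frac{Q_0}2-O(\varepsilon^\alpha)\Big)-\theta.$$

The error term is uniform in $\tau$, because $(1+t^2)e^{-\alpha t/4}$ is integrable on $[-t_0,\infty)$. Fix $\varepsilon=\varepsilon(\beta)$ so that the bracket is at least $Q_0/4$, and take $b\le\varepsilon^2e^{-\beta t_0}Q_0/12$. Then $\eta(T)\ge3\Delta_0-\theta\ge2\Delta_0$. ∎

### C. Computational lower bounds

Fix rational numbers $\theta\in(0,\Delta_0]$ and $\Delta_1\in[\Delta_0,2\Delta_0)$. Let

$$X=[-2,2]^{n-1}\times[-4,\Delta_1].$$

Then $n_m=2n$, and one bound $K=O(\sqrt n)$ serves for every $g$. Put $\beta'=\beta-\kappa\phi(2R)$, and start from $v(0)=-1$ and $x(0)=(0,-2/\beta')$. The command is $r=0$. Three facts will be used.

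(a) The set $\Omega=\{\|\xi\|\le1,\ -3\le\eta\le0\}$ is invariant under all disturbances if $v=-1$ or if $g=0$. This follows from the signs in (9). Hence the initial pair is admissible for every $g$. For $g=0$, the equilibria $(0,(v-1)/\beta')$ lie in $\Omega$, so $d_\infty\ge\Delta_1\ge\Delta_0$ on $V$. An RG with margin $\Delta_0$ must then issue $v=0$.

(b) If $g$ satisfies (10), no pair $(x,0)$ is admissible, by Proposition 7. An RG must then never issue $v=0$.

(c) If $w=0$, then for any reference signal we have $\xi=0$ and $\dot\eta=-\beta'\eta+v-1$, because $\eta\le-1/\beta'\le-2R$ throughout. The measurements then do not depend on $g$.

**Proposition 8:** In either case, consider an RG with margin $\Delta_0$, applied to (9) with $g=0$ and $w=0$. It makes at least $e^{(n-1)\theta^2/2}$ evaluations of $f$ or its derivatives before it issues $v=0$.

*Proof:* For a unit vector $u$, let $g_u(\xi)=\frac12(u^\top\xi-\theta)_+^2$. This function is allowed in (9) and satisfies (10). An evaluation distinguishes $g_u$ from $0$ only if it is made at a point with $\|\xi\|\le1$ and $u^\top\xi>\theta$. For a given $\xi$, the set of such $u$ has normalized measure at most $e^{-(n-1)\theta^2/2}$, by the bound on spherical caps [18, Lemma 2.2].

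If fewer evaluations were made, some $u$ would be missed by all of them. By (c), the RG would behave identically on the system with $g_u$. It would issue $v=0$, contrary to (b). ∎

The next result allows the RG to read a complete description of the model. It uses the following theorem [19], [20]: given a prime $N$ and a set $Z\subseteq\mathbb F_N^2$, all polynomials of degree less than $M$ whose graphs contain more than $2\sqrt{M|Z|}$ points of $Z$ can be listed in deterministic time polynomial in $N$. The nearly orthogonal vectors in the proof are those of [21].

**Proposition 9:** Let $\beta$, $\kappa$ and $T_s$ be rational. In either case, there is a family of systems (9) with the following properties. Each is specified by a string of length polynomial in $n$, from which $f$ and $f_x$ can be evaluated to any precision in polynomial time. If an RG that reads this string has margin $\Delta_0$ on the family and uses polynomially many bit operations, then P = NP.

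*Proof:* Take a 3-CNF formula in $M$ variables. Choose a prime $N\ge256M/\theta^6$ with $N=O(M)$, and let $n-1=N^2$.

Regard an assignment $z\in\{0,1\}^M$ as the coefficient vector of a polynomial over $\mathbb F_N$. Let $u_z\in\mathbb R^{N^2}$ be $N^{-1/2}$ times the indicator of its graph. These are unit vectors, and $0\le u_z^\top u_{z'}\le M/N$ for $z\ne z'$. Define

$$g(\xi)=\frac{1-\theta}2\sum_{z\text{ satisfying}}(u_z^\top\xi-\theta)_+^2.$$

*The function $g$ is allowed in (9).* Suppose that $\|\xi\|\le1$ and that $m$ terms are nonzero. Summing their vectors gives $m^2\theta^2\le m+m^2M/N$, so $m\le2/\theta^2$. Their Gram matrix has norm at most $1+mM/N\le1+\theta$. Hence $\|D^2g\|\le1$ almost everywhere on the unit ball.

*The function $g$ can be evaluated.* Only points with $\|\xi\|\le1$ matter in (9). Let $Z$ be the set of coordinates at which $\xi$ exceeds $\theta/(2\sqrt N)$. Then $|Z|\le4N/\theta^2$. If $u_z^\top\xi>\theta$ and the graph of $z$ meets $Z$ in $j$ points, then $\theta<\theta/2+\sqrt{j/N}$. Therefore

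$$j>\theta^2N/4\ge2\sqrt{M|Z|}.$$

All such $z$ can be listed in polynomial time and checked against the formula. This yields $g$ and $\nabla g$, and hence $f$ and $f_x$.

*Reduction.* If the formula is unsatisfiable, then $g=0$. If $z$ satisfies it, then (10) holds with $u=u_z$. Run the RG for its polynomial budget, supplying measurements from the scalar linear equation in (c). By (a) and (b), it issues $v=0$ exactly when the formula is unsatisfiable. ∎

### D. Proof of Theorem 1

Proposition 5 gives the upper bounds and their cost. Under (3), the lower bound in (i) is zero. In the remaining cases with $\kappa\le1/4$, Propositions 8 and 9 give the lower bounds and the rest of (iii).

For $\kappa>1/4$, the class contains the class with $\kappa=1/4$. The lower bounds for that class are positive constants depending only on $\beta$, since $\beta+1>2$. As $e^{-\beta\tau}\le1$ and $\min(\kappa,1)\le1$, it suffices to decrease $b(\beta)$. Restoring the units multiplies all margins by $\rho/c$. ∎

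The table in Section I follows by evaluating (2).

- For $\beta<2$, put $y_c=1-\beta/2$ and $\omega=\sqrt{\kappa-y_c^2}$. As $\omega\downarrow0$,
$$\tau=\frac1\omega\Big(\arctan\frac{1-y_c}\omega+\arctan\frac{y_c-\kappa}\omega\Big)=\frac\pi\omega+O(1).$$
- For $\beta=2$, we have $\tau=(\pi/2-2\arctan\sqrt\kappa)/\sqrt\kappa=\pi/(2\sqrt\kappa)+O(1)$.
- For $\beta>2$, the integrand differs from $1/((\beta-2)y)$ by at most $(1+\kappa/y^2)/(\beta-2)^2$. Hence $\tau=\ln(1/\kappa)/(\beta-2)+O(1)$.

## VI. Example

Consider the second-order system of [1],

$$\dot x_1=-0.5\sin x_1+x_2+0.5v+w_1,\qquad\dot x_2=-\sin x_1-1.5x_2+v+w_2,$$

with $X=[-\pi/4,\pi/4]\times[-0.2,0.2]$. Let $W$ be the disc of radius $w_{\max}$. The disturbance simulated in [1] acts on $x_1$ only, but the design there guards against this whole disc, with $w_{\max}=0.01$.

In the coordinates $z_1=x_1$ and $z_2=(2x_1+4x_2)/3$, the Jacobian is

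$$\begin{bmatrix}-(1+\cos z_1)/2&3/4\\ (2-5\cos z_1)/3&-1\end{bmatrix},\qquad\cos z_1\in[1/\sqrt2,\,1].$$

At the two ends of this range, its symmetric part has eigenvalues $\{-0.787,-1.067\}$ and $\{-0.875,-1.125\}$, to three decimals. Since $\mu$ is convex, (A2) holds with $c=0.78$ and $C=1.125$. The Lipschitz constant is at most $\sqrt{(1/4+25/9)/2}$, so we may take $L=1.24$.

The disc becomes an ellipse with semi-axes $w_{\max}\sqrt{(29\pm\sqrt{265})/18}$. Thus (A4) holds with $\rho=3w_{\max}$. For $w_{\max}=0.01$,

$$C+2\sqrt{L\rho}<1.52<1.56=2c.$$

The example is below the threshold, so $\delta=0$. For small enough $\epsilon$, the test accepts any given pair with positive clearance. The governor $(\mathcal P2)$ then reaches any command for which the steady-state clearance along $[v(0),r]$ is bounded away from zero. The steady-state map here is $x_v(v)=(\arcsin v,0)$, which is not affine.

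## VII. Conclusion

For contracting systems with a Lipschitz Jacobian and a strongly convex disturbance set, an RG can have both polynomial cost and an arbitrarily small margin exactly when $C+2\sqrt{L\rho}\le2c$. Beyond this threshold, the least margin is $(\rho/c)e^{-\beta\tau}$ up to a factor depending on $C/c$. The fastest contraction rate therefore matters along with the slowest one.

The lower bounds are worst-case statements in high dimension. They concern governors whose references can be held indefinitely, as in $(\mathcal P1)$, and do not cover schemes that rely on withdrawing a reference later. The constant $b(\beta)$ and the polynomial in Proposition 4 have not been optimized.
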